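# NOISE-TO-STATE STABLE DISTRIBUTED NONSMOOTH CONVEX OPTIMIZATION ON STRONGLY CONNECTED DIGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that distributed convex optimization with constant gains can be made robust to persistent white noise without smoothness, strong convexity, or weight balance. We give two continuous-time algorithms for any fixed strongly connected digraph. In the first, each agent knows the total weight of its outgoing links, broadcasts four vectors, and uses a gain that depends only on the digraph. In the second, each of $N$ numbered agents broadcasts $2(N-1)$ vectors, and nothing is tuned. The local objectives may be any closed convex functions whose domains share an interior point. If the solution set is nonempty and bounded, both algorithms are noise-to-state stable in every moment, at every noise intensity. If a solution exists and all objectives but one have Lipschitz gradients, they are noise-to-state exponentially stable exactly when the sum has quadratic growth. The proofs use passivity, a regularity estimate for subgradient flows, and a queueing recursion.

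## 1. Introduction

Agents that minimize a sum of private functions over a physical network must cope with noise that never dies out. An algorithm with constant gains cannot be expected to converge under such noise. One asks instead for noise-to-state stability (NSS) [9, 17]: the error should be at most a decaying function of the initial error plus a function of the noise intensity.

Mateos-Núñez and Cortés [18, Theorem 4.2] proved exponential NSS in second moment for the proportional-integral dynamics of [25, 13]. Their theorem requires a weight-balanced digraph, twice differentiable convex objectives with bounded Hessians, and one strongly convex objective. Its gain is computed from both the digraph and the objectives. We ask which of these requirements belong to the problem and which belong to that particular dynamics.

*Literature review.* The closest result for unbalanced digraphs is Pu's robust version [21] of the push-pull method [22, 28]. It gives a geometric mean-square bound under communication noise, for smooth strongly convex local objectives and a stepsize that depends on them. On undirected graphs, [4, 6] prove input-to-state stability under smoothness and strong convexity hypotheses. Decaying gains give a different kind of guarantee, namely exact convergence of a time-varying algorithm [24, 26, 27]. In particular, [27] treats smooth strongly convex objectives when agents do not know their outgoing weights. Without noise, [15] replaces strong convexity by metric subregularity.

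For centralized smooth gradient dynamics, Cui, Jiang, and Sontag [8] prove NSS under an unbounded Polyak–Łojasiewicz-type inequality. For objectives with bounded gradients, such as logistic regression, they obtain NSS for small covariances. Stochastic monotone inclusions are studied in [7, 20, 12]. We know of no earlier constant-gain algorithm that is proved to be NSS on digraphs for general convex objectives.

Our designs borrow several ideas. The first replaces the coordinator of an augmented Lagrangian method by consensus filters, in the spirit of [11]. The filters are the cumulative ones of [21], and cascading filters to raise their accuracy appears in [29]. The second design uses wave variables [1], which [14] applied to optimization over undirected graphs with delays. Its messages resemble those of relaxed ADMM [2].

*Statement of contributions.* We consider any fixed strongly connected digraph and closed convex objectives whose domains share an interior point and whose sum has a minimizer. This includes nonsmooth costs and private constraints. Our main result is NSS in every moment whenever the solution set is bounded. If the sum has quadratic growth and all objectives but one have Lipschitz gradients, the same algorithms with the same gains are exponentially NSS in every moment. We give the dependence of the rate on the objectives and show that quadratic growth is necessary.

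These conclusions are false for the dynamics of [18] (Remark 4.3), and our replacements communicate more than its two vectors per agent. The first algorithm broadcasts four vectors. It needs a gain above a threshold set by the digraph, and each agent must know its total outgoing weight, which is automatic on weight-balanced digraphs. The second needs neither of these, but it uses the agents' numbering and broadcasts $2(N-1)$ vectors.

*Organization.* Sections 2 and 3 fix the notation and the model. Section 4 states the algorithms and the main theorem, and Section 5 proves it. Section 6 lists open questions. The appendix contains two sharpness examples.

## 2. Preliminaries

### 2.1. Notational conventions

We write $\|\cdot\|$ for the Euclidean and induced norms, $|\cdot|_{\mathcal F}$ for the Frobenius norm, $|x|_{\mathcal U}$ for the distance to a set, and $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual ones. With $\mathbb 1\in\mathbb R^N$ the vector of ones, let $\mathsf J=\frac1N\mathbb 1\mathbb 1^\top$ and $\Pi=\mathrm I-\mathsf J$.

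A matrix acts on stacked $d$-vectors through its Kronecker product with $\mathrm I_d$, and subspaces are extended in the same way. Inequalities between quadratic forms keep their constants under this extension.

For a closed proper convex function $F$, let $F^*$ be its conjugate. The graph $\operatorname{gph}\partial F$ is closed and monotone, $\langle x,q\rangle=F(x)+F^*(q)$ holds on it, and $\operatorname{dom}\partial F$ is dense in $\operatorname{dom}F$ [23]. We also use the following facts.

- **(C1)** If the domains of $f_1,\dots,f_N$ share an interior point, then $\partial\sum_if_i=\sum_i\partial f_i$ [23, Theorem 23.8].
- **(C2)** If $\operatorname{argmin}f$ is nonempty and bounded, the range of $\partial f$ contains a neighborhood of $0$ [23, Theorems 27.1, 23.4, 23.5].
- **(C3)** If $f$ is convex with $R$-Lipschitz gradient, then $\|\nabla f(a)-\nabla f(b)\|^2\le R\langle\nabla f(a)-\nabla f(b),a-b\rangle$ [19, Theorem 2.1.5].

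### 2.2. Graph theory

Let $\mathcal G$ be a strongly connected digraph on $N\ge2$ vertices with adjacency matrix $\mathsf A=(\mathsf a_{ij})\ge0$. Define
$$\mathsf L=\operatorname{diag}(\mathsf A\mathbb 1)-\mathsf A,\qquad \mathsf C=\operatorname{diag}(\mathsf A^\top\mathbb 1)-\mathsf A .$$
Then $\mathsf L\mathbb 1=0$ and $\mathbb 1^\top\mathsf C=0$. The digraph is weight-balanced when $\mathsf L=\mathsf C$.

The following are standard facts on M-matrices [3, Chapter 6]. Zero is a simple eigenvalue of $\mathsf L$ and $\mathsf C$, and their other eigenvalues have positive real part. There are positive probability vectors $\pi,v$ with $\pi^\top\mathsf L=0$ and $\mathsf Cv=0$. The matrix $\mathsf L_i$, obtained by deleting row and column $i$ of $\mathsf L$, has eigenvalues with positive real part. Its inverse is entrywise nonnegative with positive diagonal.

We set $\kappa=\pi^\top v\in(0,1]$, $Q_{\mathsf L}=\mathrm I-\mathbb 1\pi^\top$, and $Q_{\mathsf C}=\mathrm I-v\mathbb 1^\top$. The group inverses $\mathsf L^\#,\mathsf C^\#$ have ranges $\pi^\perp,\mathbb 1^\perp$ and satisfy $\mathsf L^\#\mathsf L=Q_{\mathsf L}$ and $\mathsf C\mathsf C^\#=Q_{\mathsf C}$.

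### 2.3. Stochastic differential inclusions

Let $F$ be closed, proper, and convex, with $\operatorname{int}\operatorname{dom}F\neq\emptyset$. For a state $\xi=(x,\zeta)$ and a matrix $\mathsf M$, consider
$$\mathrm d\xi=\mathsf M\xi\,\mathrm dt-(\mathrm dk,0)+G(\xi,t)\Sigma(t)\,\mathrm dB,\qquad \mathrm dk\in\partial F(x)\,\mathrm dt. \tag{2.1}$$
Here $B$ is a Brownian motion for a filtration $(\mathcal F_t)$, and $\Sigma$ is measurable and locally essentially bounded. The map $G$ is measurable, bounded, and Lipschitz in $\xi$ uniformly in $t$. We normalize $\|G\|\le1$ and put
$$\sigma(t)=\operatorname*{ess\,sup}_{0\le s\le t}|\Sigma(s)|_{\mathcal F}.$$

Let $\Xi=\{\xi:x\in\overline{\operatorname{dom}F}\}$. A solution is a continuous adapted pair $(\xi,k)$, with $\xi(t)\in\Xi$, $k(0)=0$, and $k$ of locally bounded variation, that satisfies the equation in (2.1) and
$$\int_s^t\langle y-x,\mathrm dk\rangle+\int_s^tF(x)\,\mathrm d\tau\le\int_s^tF(y)\,\mathrm d\tau$$
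for all $s\le t$ and all continuous paths $y$. If $F$ has a Lipschitz gradient, this is the usual SDE with $\mathrm dk=\nabla F(x)\mathrm dt$. Adding the inequalities for two solutions gives
$$\langle x-x',\mathrm dk-\mathrm dk'\rangle\ge0. \tag{2.2}$$

**Lemma 2.1** (Existence and uniqueness; [7], [20, Chapter 4], [5, Chapter III]). *For every $\xi_0\in\Xi$, (2.1) has a unique global solution. If $\Sigma=0$ and $x_0\in\operatorname{dom}\partial F$, the solution is locally Lipschitz and $\mathrm dk=q\,\mathrm dt$ with $q(t)\in\partial F(x(t))$ almost everywhere. In that case $F(x(t))$ is locally absolutely continuous with derivative $\langle q,\dot x\rangle$.*

We denote the noiseless flow by $S_t:\Xi\to\Xi$. It is continuous by (2.2) and Gronwall's inequality.

## 3. Network model and problem statement

Agents $1,\dots,N$ communicate over a fixed strongly connected digraph, in which $\mathsf a_{ij}>0$ means that $i$ hears $j$. As in [18], white noise is added to every received signal and to every subgradient evaluation. The agents do not know its covariance.

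Agent $i$ knows a closed convex function $f_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, and the network seeks to minimize $f=\sum_if_i$. Throughout, we assume
$$\bigcap_{i=1}^N\operatorname{int}\operatorname{dom}f_i\ne\emptyset,\qquad X^*:=\operatorname{argmin}f\neq\emptyset. \tag{3.1}$$
The first condition is automatic for real-valued objectives. For private constraints it is a Slater condition.

Agent $i$ holds an estimate $x^i\in\mathbb R^d$, and we let $F(x)=\sum_if_i(x^i)$. Define
$$\mathcal A=\{(x,q):\Pi x=0,\ \mathsf Jq=0\},\qquad \mathcal Z=\mathcal A\cap\operatorname{gph}\partial F .$$
The closed set $\mathcal Z$ consists of the Karush–Kuhn–Tucker pairs. By (C1), its projection on $x$ is $\mathbb 1\otimes X^*$.

## 4. Robust distributed optimization

**Algorithm A.** Each agent stores its blocks of six variables $x,u,z_1,z_2,y_1,y_2$ and broadcasts the last four. With a gain $\gamma>0$ and the abbreviations
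$$e=y_2-x,\qquad w=u+2e-\gamma\mathsf C(z_1+z_2),$$
the noiseless dynamics is
$$\begin{aligned}
\dot x&\in-\partial F(x)+u+e, &\qquad \dot u&=e,\\
\dot z_1&=u+2e-\gamma\mathsf Cz_1, & \dot z_2&=w,\\
\dot y_1&=-w-\gamma\mathsf Ly_1, & \dot y_2&=-w-\gamma\mathsf L(y_1+y_2).
\end{aligned}\tag{4.1}$$
The first line makes $x^i$ follow the reference $y_2^i$ while $u^i$ learns a subgradient. The other lines move the references together against the sum of these subgradients. Each filter has two stages because the leading effect of disagreement on the energy balance then becomes a total derivative.

To apply $\mathsf C$, agent $i$ needs its total outgoing weight $\sum_j\mathsf a_{ji}$. On a weight-balanced digraph this equals the known quantity $\sum_j\mathsf a_{ij}$.

**Algorithm B.** Each agent knows $N$ and its own number. For every ordered pair $(i,j)$ with $|i-j|=1$, whether or not it is an edge, agent $k$ holds and broadcasts a vector $m^{ij}_k\in\mathbb R^d$. For $k\neq i$ this vector is a state, and for $k=i$ it is computed from the agent's own states:
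$$\begin{aligned}
\dot x^i&\in-\partial f_i(x^i)+\sum_{j:|j-i|=1}(m^{ji}_i-x^i),\qquad m^{ij}_i:=2x^i-m^{ji}_i,\\
\dot m^{ij}_k&=\sum_l\mathsf a_{kl}(m^{ij}_l-m^{ij}_k)\qquad(k\ne i).
\end{aligned}\tag{4.2}$$
Thus agent $i$ reflects the wave that arrives from $j$, and the network carries the reflection back to $j$ by leader-follower consensus.

*Remark 4.1* (The noisy dynamics). In both algorithms, every broadcast is a linear function of the sender's states, and every received signal enters a right-hand side linearly. The noise of Section 3 therefore produces a system of the form (2.1), where $\zeta$ collects the auxiliary states and $\mathsf M$ is the linear part of (4.1) or (4.2). We allow any $G$ and $\Sigma$ as in Section 2.3, so all states may be perturbed, with arbitrary correlations. •

Let $\mathcal U$ be the set of equilibria of the noiseless dynamics. Lemma 5.4 shows that its projection on $x$ is $\mathbb 1\otimes X^*$. Hence $|\xi|_{\mathcal U}$ bounds the optimization error $|x|_{\mathbb 1\otimes X^*}$.

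**Theorem 4.2** (Noise-to-state stability in every moment). *Let $\mathcal G$ be strongly connected and assume (3.1). Consider (2.1) for Algorithm B, or for Algorithm A with $\gamma\ge\gamma^*$, where $\gamma^*$ is given by (5.2) and depends only on $\mathcal G$.*

*(i) If $X^*$ is bounded, there exist $\mu\in\mathcal{KL}$ and $\theta\in\mathcal K_\infty$, independent of $G$ and $\Sigma$, such that for all $\xi_0\in\Xi$, $t\geq0$, and $p\ge2$,*
$$\big\|\,|\xi(t)|_{\mathcal U}\big\|_{L^p}\le\mu(|\xi_0|_{\mathcal U},t)+p\,\theta(\sigma(t)). \tag{4.3}$$

*(ii) Let $R,r>0$. Suppose that all $f_i$, except possibly one, are real-valued with $R$-Lipschitz gradients, and that*
$$f(a)-\min f\ge\tfrac r2|a|_{X^*}^2\quad\text{for all }a\in\mathbb R^d. \tag{4.4}$$
*Put $\Lambda=(1+R)/\min\{1,r\}$. Then for all $\xi_0\in\Xi$, $t\ge0$, and $p\ge2$,*
$$\big\|\,|\xi(t)|_{\mathcal U}\big\|_{L^p}\le c\,|\xi_0|_{\mathcal U}\,\mathrm e^{-t/(c\Lambda)}+c\sqrt{p\Lambda}\;\sigma(t), \tag{4.5}$$
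*where $c$ depends only on $\mathcal G$ and, for Algorithm A, on $\gamma$.*

*(iii) Conversely, suppose that $|S_t\xi_0|_{\mathcal U}\le K\mathrm e^{-\lambda t}|\xi_0|_{\mathcal U}$ for some $K,\lambda>0$ and all $\xi_0\in\Xi$, $t\geq0$. Then (4.4) holds for some $r>0$.*

The hypotheses of [18, Theorem 4.2] imply those of (ii) with the same $r$ and $R$. Squaring (4.5) with $p=2$ gives an estimate of the form proved there. The rate certified in [18] is, in its notation, $D_\mu\le K_1\delta\le(r/R)^2$, whereas the rate in (4.5) is linear in $r$ as $r\to0$.

By Markov's inequality, (4.3) gives exponential tails and (4.5) gives Gaussian tails. If $X^*$ is bounded, then $\mathcal U$ is compact for Algorithm B (Lemmas 5.4 and 5.5), so all its states have bounded moments when $\sigma$ is bounded. For Algorithm A, noise may accumulate in $3d$ auxiliary directions that do not enter the drift, much as in [18].

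*Remark 4.3* (The dynamics has to change). The noiseless dynamics of [18] is $\dot x=-\nabla F(x)-\tilde\gamma\mathsf Lx-\mathsf Lz$, $\dot z=\mathsf Lx$. Its equilibria minimize $\sum_i\pi_if_i$, which is in general the wrong function on an unbalanced digraph.

Even with balance, no gain serves all objectives. On the directed 5-cycle with unit weights and $f_i(a)=\frac R2a^2$, the modes satisfy $s^2+(R+\tilde\gamma\lambda)s+\lambda^2=0$ for the eigenvalues $\lambda$ of $\mathsf L$. For fixed $\tilde\gamma$ and large $R$, one root is $-\lambda^2/R+O(R^{-2})$. One eigenvalue has argument $54^\circ$, and for it this root has positive real part. •

## 5. Algorithm properties and stability analysis

We first isolate a property of $\mathsf M$ that both algorithms have. We then use it to bound the progress of the noiseless flow in unit time, and finally compare noisy and noiseless trajectories. The letter $c$ denotes positive constants that depend only on $\mathcal G$ and $\gamma$ and may change from line to line.

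### 5.1. Passivity properties of the dynamics

**Definition 5.1** (Admissible linear part). Let $d=1$. The matrix $\mathsf M$ is *admissible* if there exist a positive semidefinite matrix $P=\operatorname{diag}(\mathrm I_N,P_0)$, a subspace $\mathcal S$, a constant $c_0>0$, and a linear map $\Phi\xi=(\hat x,\hat q)\in\mathcal A$ that depends only on $\zeta$, such that:

- **(A1)** $\xi^\top P\mathsf M\xi\le-c_0|\xi|_{\mathcal S}^2$ for all $\xi$;
- **(A2)** $x=\hat x$ and $\mathsf M\xi=(\hat q,0)$ for all $\xi\in\mathcal S$;
- **(A3)** the restriction of $\Phi$ to $\mathcal S$ is onto $\mathcal A$, and its kernel is $\mathcal N:=\ker P$.

Write $\langle\xi,\xi'\rangle_P=\xi^\top P\xi'$ and $\|\xi\|_P^2=\langle\xi,\xi\rangle_P$. Fix a linear right inverse $\iota:\mathcal A\to\mathcal S$ of $\Phi$. A positive semidefinite form that vanishes on a subspace is at most a multiple of the squared distance to it. Hence, for every $d$,
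$$\begin{gathered}
\|x-\hat x\|+\|\mathsf M\xi-(\hat q,0)\|+\|\xi-\iota\Phi\xi\|_P\le c|\xi|_{\mathcal S},\\
\|\Phi\xi\|\le c\|\xi\|_P,\qquad c^{-1}|\xi|_{\mathcal N}\le\|\xi\|_P\le c|\xi|_{\mathcal N}.
\end{gathered}\tag{5.1}$$

To define the threshold for Algorithm A, consider the operator
$$H=\begin{bmatrix}\mathsf C&0&0&0\\ \mathsf C&\mathsf C&0&0\\ -Q_{\mathsf L}\mathsf C&-Q_{\mathsf L}\mathsf C&\mathsf L&0\\ -Q_{\mathsf L}\mathsf C&-Q_{\mathsf L}\mathsf C&\mathsf L&\mathsf L\end{bmatrix}$$
on the Euclidean space $(\mathbb 1^\perp)^2\times(\pi^\perp)^2$. Its eigenvalues are the nonzero eigenvalues of $\mathsf C$ and $\mathsf L$. So on this space there is a unique $W\succ0$ with $WH+H^*W=2\mathrm I$. With $\ell=\max\{\|\mathsf L^\#\|,\|\mathsf C^\#\|\}$, set
$$\gamma^*=\max\Big\{\ell,\ \frac{2\ell}{\sqrt{\lambda_{\min}(W)}},\ \frac N\kappa\big(5+12\|W\|\big)^2\Big\}. \tag{5.2}$$
For unit weights, an upper bound on $N$ suffices to choose $\gamma$, since it leaves finitely many digraphs.

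**Proposition 5.2** (Algorithm A). *For $\gamma\ge\gamma^*$, the linear part of (4.1) is admissible.*

*Proof.* Dots denote derivatives along $\dot\xi=\mathsf M\xi$. Let $\bar u=\mathbb 1^\top u$, $\bar e=\mathbb 1^\top e$, $E=(\|e\|^2+\kappa\bar u^2)^{1/2}$, and $\omega=\sqrt{N/\kappa}$. Define the filter errors
$$\phi=(\phi_1,\phi_2,\phi_3,\phi_4)=\big(Q_{\mathsf C}z_1-\gamma^{-1}\mathsf C^\#u,\ Q_{\mathsf C}z_2,\ Q_{\mathsf L}y_1,\ Q_{\mathsf L}y_2\big).$$
Since $\gamma\mathsf C\phi_1=\gamma\mathsf Cz_1-Q_{\mathsf C}u$, we have $w=v\bar u+2e-\gamma\mathsf C(\phi_1+\phi_2)$. Substitution gives $\dot\phi=-\gamma H\phi+\beta$, where
$$\beta=\big(2Q_{\mathsf C}e-\gamma^{-1}\mathsf C^\#e,\ \ 2Q_{\mathsf C}e,\ \ -Q_{\mathsf L}(v\bar u+2e),\ \ -Q_{\mathsf L}(v\bar u+2e)\big).$$
Both projections have norm at most $2\sqrt N$, and $\gamma\ge\ell$. Each block of $\beta$ therefore has norm at most $6\omega E$, and
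$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\langle\phi,W\phi\rangle\le-\gamma\|\phi\|^2+12\|W\|\,\omega E\|\phi\|. \tag{5.3}$$

Next, put $b=\pi^\top(y_2+\phi_2)+\kappa\bar u$ and $h=\gamma^{-1}\mathsf L^\#(\phi_3-\phi_4)$. From $\dot\phi_2=Q_{\mathsf C}w$, $\mathbb 1^\top w=\bar u+2\bar e$, and $\dot\phi_3-\dot\phi_4=\gamma\mathsf L\phi_4$, we obtain
$$\dot b=-\kappa(\bar u+\bar e),\qquad \dot h=\phi_4 .$$
We also have
$$y_2=(b-\kappa\bar u-\pi^\top\phi_2)\mathbb 1+\phi_4,\qquad x^\top\dot x+u^\top\dot u=y_2^\top(u+e)-\|e\|^2 .$$
Consequently, $V_1=\|x\|^2+\|u\|^2+b^2/\kappa+\kappa\bar u^2-2h^\top u$ satisfies
$$\tfrac12\dot V_1=-E^2-(\bar u+\bar e)\,\pi^\top\phi_2+(\phi_4-h)^\top e\le-E^2+5\omega E\|\phi\|. \tag{5.4}$$
Here we used $|\bar u+\bar e|\le2\omega E$ and $\|h\|\le\sqrt2\,\ell\|\phi\|/\gamma$.

Define $P$ by $\xi^\top P\xi=V_1+\langle\phi,W\phi\rangle$. By (5.2)–(5.4),
$$\xi^\top P\mathsf M\xi\le-E^2-\gamma\|\phi\|^2+\sqrt\gamma\,E\|\phi\|\le-\tfrac12\big(E^2+\gamma\|\phi\|^2\big).$$
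This is (A1) with $\mathcal S=\{e=0,\ \bar u=0,\ \phi=0\}$. The matrix $P$ has the required block form, and the second entry of (5.2) gives
$$\xi^\top P\xi\ge\|x\|^2+\|u-h\|^2+b^2/\kappa+\tfrac12\lambda_{\min}(W)\|\phi\|^2 .$$
Thus $P\succeq0$ and $\mathcal N=\{x=u=0,\ b=0,\ \phi=0\}$. On $\mathcal N$ we have $y_2=0$, so $\mathcal N\subset\mathcal S$.

Take $\Phi\xi=(\mathbb 1\pi^\top y_2,\Pi u)$. On $\mathcal S$ we have $x=y_2=b\mathbb 1$, $\gamma\mathsf Cz_1=u=\Pi u$, and $w=\mathsf Ly_1=0$. This proves (A2) and shows that the kernel of $\Phi|_{\mathcal S}$ is $\mathcal N$. Finally, any $(\hat x,\hat q)\in\mathcal A$ is the image of $(\hat x,\hat q,\gamma^{-1}\mathsf C^\#\hat q,0,0,\hat x)\in\mathcal S$. ∎

**Proposition 5.3** (Algorithm B). *The linear part of (4.2) is admissible, with $\mathcal N=\{0\}$.*

*Proof.* Fix a pair $(i,j)$ and write $m=m^{ij}\in\mathbb R^N$. Let $(g_k)_{k\ne i}$ be the row of $\mathsf L_i^{-1}$ indexed by $j$, so that $g_k\ge0$ and $g_j>0$. For $y\in\mathbb R^N$ we have $((\mathsf Ly)_k)_{k\ne i}=\mathsf L_i(y_k-y_i)_{k\ne i}$, and therefore
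$$\sum_{k\ne i}\sum_lg_k\mathsf a_{kl}(y_l-y_k)=y_i-y_j. \tag{5.5}$$
Let $\mathcal E=\sum_{k\neq i}\sum_lg_k\mathsf a_{kl}(m_l-m_k)^2$. The identity $2m_k(m_l-m_k)=m_l^2-m_k^2-(m_l-m_k)^2$ and (5.5) with $y_k=m_k^2$ give
$$\frac{\mathrm d}{\mathrm dt}\sum_{k\ne i}g_km_k^2=m_i^2-m_j^2-\mathcal E .$$

Some $g_k$ may vanish, so we add a second term. By (5.5) with $y=m$ and the Cauchy–Schwarz inequality, $(m_i-m_j)^2\le c\mathcal E$. Since $g_j>0$, also $\dot m_j^2\le c\mathcal E$. The vector $n=(m_k-m_j)_{k\neq i}$ obeys
$$\dot n=-\mathsf L_in-(m_j-m_i)\mathsf L_i\mathbb 1-\dot m_j\mathbb 1 .$$
Choose $W_i\succ0$ with $W_i\mathsf L_i+\mathsf L_i^\top W_i=2\mathrm I$. Then $\frac{\mathrm d}{\mathrm dt}n^\top W_in\le-\|n\|^2+c\mathcal E$. For small $\varepsilon>0$, the form $V^{ij}=\sum_{k\ne i}g_km_k^2+\varepsilon n^\top W_in$ thus satisfies
$$\dot V^{ij}\le m_i^2-m_j^2-\big(\tfrac12\mathcal E+\varepsilon\|n\|^2\big).$$
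It is positive definite in $(m_k)_{k\neq i}$, because it vanishes only if $m_j=0$ and $n=0$. The expression in parentheses vanishes exactly when $m\in\operatorname{span}\{\mathbb 1\}$.

Summing the remaining terms over all pairs gives
$$\sum_{(i,j)}\big[(m_i^{ij})^2-(m^{ij}_j)^2\big]=\sum_{(i,j)}\big[(2x^i-m_i^{ji})^2-(m^{ji}_i)^2\big]=-4x^\top\dot x .$$
Hence the positive definite form $\xi^\top P\xi=\|x\|^2+\frac12\sum V^{ij}$ satisfies (A1), where $\mathcal S$ is the subspace on which every $m^{ij}$ lies in $\operatorname{span}\{\mathbb 1\}$.

On $\mathcal S$, the reflection rule reads $m^{ij}+m^{ji}=2x^i\mathbb 1$ for every ordered pair. So $\mathcal S$ is parametrized by free scalars $a,\varphi_1,\dots,\varphi_{N-1}$ through
$$x=a\mathbb 1,\qquad m^{i+1,i}=(a+\varphi_i)\mathbb 1,\qquad m^{i,i+1}=(a-\varphi_i)\mathbb 1 .$$
There $\dot\zeta=0$ and $\dot x^i=\varphi_i-\varphi_{i-1}$, with $\varphi_0=\varphi_N=0$. Take
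$$\hat x=\tfrac12(m^{12}_2+m^{21}_1)\mathbb 1,\qquad \hat q^i=\tfrac12\sum_{j:|j-i|=1}(m_i^{ji}-m_j^{ij}).$$
Then (A2) holds. So does (A3), because $\varphi\mapsto(\varphi_i-\varphi_{i-1})_i$ is a bijection onto $\mathbb 1^\perp$. ∎

From now on we use only the admissibility of $\mathsf M$.

### 5.2. Equilibrium points

**Lemma 5.4** (Equilibria and nonexpansiveness). *The equilibrium set is $\mathcal U=\iota(\mathcal Z)+\mathcal N$, and its projection on $x$ is $\mathbb 1\otimes X^*$. The minimum $\mathrm D(\xi):=\min_{\xi^*\in\mathcal U}\|\xi-\xi^*\|_P$ is attained, and $c^{-1}|\xi|_{\mathcal U}\le\mathrm D(\xi)\le c|\xi|_{\mathcal U}$. Each $S_t$ is nonexpansive for $\|\cdot\|_P$, so $\mathrm D(S_t\xi)$ is nonincreasing in $t$.*

*Proof.* By (A3), $\iota(\mathcal Z)+\mathcal N=\{\xi\in\mathcal S:\Phi\xi\in\mathcal Z\}$. By (A2), this set consists of equilibria and has the stated projection. Fix a point $\xi^*$ in it, with $\Phi\xi^*=(x^*,q^*)$. If $\xi$ is any equilibrium, then $\mathsf M\xi=(q,0)$ with $q\in\partial F(x)$, and
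$$0\le\langle x-x^*,q-q^*\rangle=\langle\xi-\xi^*,\mathsf M(\xi-\xi^*)\rangle_P\le-c_0|\xi|_{\mathcal S}^2 .$$
Thus $\xi\in\mathcal S$ and $\Phi\xi=(x,q)\in\mathcal Z$.

The minimum is attained because $\mathcal Z$ is closed and $\|\iota(\cdot)\|_P$ is a norm on $\mathcal A$. The two-sided bound follows from (5.1) and $\mathcal U+\mathcal N=\mathcal U$. Nonexpansiveness follows from (A1), (2.2), and the block form of $P$. ∎

### 5.3. Growth of the optimality gap

For $(x,q)\in\operatorname{gph}\partial F$, define
$$\Psi(x,q)=|(x,q)|_{\mathcal A}^2+\inf_{(x^*,q^*)\in\mathcal Z}\langle x-x^*,q-q^*\rangle .$$
Both terms are nonnegative, and $|(x,q)|^2_{\mathcal A}=\|\Pi x\|^2+\|\mathsf Jq\|^2$.

**Lemma 5.5** (Growth of $\Psi$). *(a) If $X^*$ is bounded, then $\mathcal Z$ is compact and, for every $s>0$,*
$$\chi(s):=\inf\Big\{\frac{\Psi(x,q)}{|(x,q)|_{\mathcal Z}}:\ q\in\partial F(x),\ |(x,q)|_{\mathcal Z}\ge s\Big\}>0 .$$
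*(b) Under the hypotheses of Theorem 4.2(ii), $|(x,q)|_{\mathcal Z}^2\le8N^2\Lambda\,\Psi(x,q)$ on $\operatorname{gph}\partial F$.*

*Proof.* (a) In this part, $\alpha$ and $K$ are positive constants that may depend on the objectives and change between lines. By (3.1), $F$ is bounded above on a ball of radius $\alpha$ around some point $\mathbb 1\otimes a_0$. Hence
$$F^*(q)\ge\langle q,\mathbb 1\otimes a_0\rangle+\alpha\|q\|-K\ge\alpha\|q\|-K(1+\|\mathsf Jq\|).$$
By (C1) and (C2), for small $\alpha$ each of the $2d$ signed coordinate vectors $g$ of length $\alpha$ equals $\sum_iq_g^i$ for some subgradient $q_g$ of $F$. With $\bar x=\frac1N\sum_ix^i$, it follows that
$$F(x)\ge\max_g\langle q_g,x\rangle-K\ge\alpha\|\bar x\|_\infty-K(1+\|\Pi x\|).$$
Adding the two bounds, we find on $\operatorname{gph}\partial F$ that
$$\langle x,q\rangle\ge\alpha\|(x,q)\|-K\big(1+|(x,q)|_{\mathcal A}\big). \tag{5.6}$$
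On $\mathcal Z$, both $\langle x,q\rangle$ and $|(x,q)|_{\mathcal A}$ vanish, so $\mathcal Z$ is compact.

For $(x^*,q^*)\in\mathcal Z$,
$$\langle x-x^*,q-q^*\rangle=\langle x,q\rangle-\langle x^*,\mathsf Jq\rangle-\langle\Pi x,q^*\rangle\ge\langle x,q\rangle-K|(x,q)|_{\mathcal A}.$$
Together with (5.6), and after completing the square, this gives $\Psi\ge\alpha\|(x,q)\|-K$. The ratio defining $\chi(s)$ is therefore at least $\alpha/2$ outside some closed ball. Inside the ball, the points under consideration form a compact set disjoint from $\mathcal A$, on which $|(x,q)|_{\mathcal A}^2$ is bounded away from zero.

(b) Let $f_1$ be the possibly nonsmooth objective. Any two points of $\mathcal Z$ satisfy $\langle x-x',q-q'\rangle=0$. By monotonicity and (C3), $q$ and $q'$ agree in the blocks $i\ge2$. They agree in the first block as well, because their blocks sum to zero. Thus $\mathcal Z=(\mathbb 1\otimes X^*)\times\{q^*\}$ for a single $q^*$.

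Fix $a^*\in X^*$ and let $\Theta=\langle x-\mathbb 1\otimes a^*,q-q^*\rangle$. By (C3), $\sum_{i\ge2}\|q^i-q^{*i}\|^2\le R\Theta$. Since $q^1-q^{*1}=\sum_iq^i-\sum_{i\ge2}(q^i-q^{*i})$, we get
$$\|q-q^*\|^2\le2N\big(R\Theta+\|\mathsf Jq\|^2\big). \tag{5.7}$$

The functions $\psi_i(a)=f_i(a)-f_i(a^*)-\langle q^{*i},a-a^*\rangle$ sum to $f-\min f$, and convexity gives $\sum_i\psi_i(x^i)\le\Theta$. For $i\ge2$, smoothness and Young's inequality give
$$\psi_i(x^1)\le\psi_i(x^i)+\tfrac1{2R}\|q^i-q^{*i}\|^2+R\|x^1-x^i\|^2 .$$
Also $\sum_i\|x^i-x^1\|^2\le2N\|\Pi x\|^2$. Hence (4.4) yields $\frac r2|x^1|_{X^*}^2\le\frac32\Theta+2NR\|\Pi x\|^2$, and
$$|x|^2_{\mathbb 1\otimes X^*}\le4N\|\Pi x\|^2+2N|x^1|_{X^*}^2\le\Big(4N+\frac{8N^2R}r\Big)\|\Pi x\|^2+\frac{6N}r\Theta .$$
Add (5.7) and take the infimum over $a^*$. ∎

### 5.4. Decay of the noiseless flow

The energy balance does not control $\dot x$, and without smoothness the subgradient $q$ may be far from its estimate $\hat q$. The next result finds a time at which they are close. Its second step adapts Brézis's regularity estimate for subgradient flows [5].

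**Proposition 5.6** (Decrease in unit time). *There is $c_1\ge1$, depending only on $\mathcal G$ and $\gamma$, with the following property. Let $x_0\in\operatorname{dom}\partial F$ and $\delta=\mathrm D(\xi_0)^2-\mathrm D(S_1\xi_0)^2$. Then some $(x,q)\in\operatorname{gph}\partial F$ satisfies*
$$\Psi(x,q)\le c_1\delta,\qquad \mathrm D(\xi_0)\le c_1\big(|(x,q)|_{\mathcal Z}+\sqrt\delta\big).$$

*Proof. Step 1: energy balance.* Let $\xi(t)=S_t\xi_0$, with $q(t)$ as in Lemma 2.1. Let $\xi^*\in\mathcal U$ attain $\mathrm D(\xi_0)$, and put
$$(x^*,q^*)=\Phi\xi^*,\qquad \eta=|\xi|_{\mathcal S},\qquad \Theta=\langle x-x^*,q-q^*\rangle\ge0 .$$
By (A1) and (A2), $\frac12\frac{\mathrm d}{\mathrm dt}\|\xi-\xi^*\|_P^2\le-c_0\eta^2-\Theta$. Therefore
$$\int_0^1(\eta^2+\Theta)\,\mathrm dt\le c\delta. \tag{5.8}$$
By (5.1), almost everywhere
$$\|x-\hat x\|+\|\dot x+q-\hat q\|+\|\dot\zeta\|\le c\eta. \tag{5.9}$$
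Since $\hat x$ and $\hat q$ are linear in $\zeta$, they vary by at most $c\sqrt\delta$ over $[0,1]$.

Choose $s\in[0,\frac14]$ and $T\in[\frac34,1]$ at which $\eta^2\le c\delta$, and set $h=\dot x+q-\hat q(0)$. Then (5.8) and (5.9) give
$$\|x(s)-x(T)\|^2+\int_0^1\big(\|x-x(T)\|^2+\|h\|^2\big)\mathrm dt\le c\delta. \tag{5.10}$$

*Step 2: a bound on $\dot x$.* Let $\psi=F-\langle\hat q(0),\cdot\rangle$. Almost everywhere, $h-\dot x\in\partial\psi(x)$ and $\frac{\mathrm d}{\mathrm dt}\psi(x)=\langle h-\dot x,\dot x\rangle$. Integration by parts, convexity, and (5.10) yield
$$\begin{aligned}
\int_s^T(t-s)\langle\dot x-h,\dot x\rangle\,\mathrm dt&=\int_s^T\big[\psi(x(t))-\psi(x(T))\big]\mathrm dt\\
&\le\int_s^T\langle h-\dot x,x-x(T)\rangle\,\mathrm dt\\
&=\tfrac12\|x(s)-x(T)\|^2+\int_s^T\langle h,x-x(T)\rangle\,\mathrm dt\le c\delta .
\end{aligned}$$
Because $\langle\dot x-h,\dot x\rangle\ge\frac12(\|\dot x\|^2-\|h\|^2)$, we conclude that $\int_{1/2}^{3/4}\|\dot x\|^2\mathrm dt\le c\delta$.

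*Step 3: choice of the point.* There is now a time $\tau\in[\frac12,\frac34]$ at which $q\in\partial F(x)$, (5.9) holds, and $\|\dot x\|^2+\eta^2+\Theta\le c\delta$. At that time $\|(x,q)-\Phi\xi\|\le c\sqrt\delta$. Since $\Phi\xi\in\mathcal A$, this gives $\Psi(x,q)\le c\delta$. By (5.1), also at time $\tau$,
$$\mathrm D(\xi)\le\|\xi-\iota\Phi\xi\|_P+c|\Phi\xi|_{\mathcal Z}\le c\big(\sqrt\delta+|(x,q)|_{\mathcal Z}\big).$$
Finally, $\mathrm D(\xi_0)\le\mathrm D(\xi(1))+\sqrt\delta\le\mathrm D(\xi(\tau))+\sqrt\delta$. ∎

**Corollary 5.7** (Uniform progress). *(a) If $X^*$ is bounded, there is $\rho\in\mathcal K$ with $\rho(s)\le s$ such that $\mathrm D(S_1\xi)\le\mathrm D(\xi)-\rho(\mathrm D(\xi))$ on $\Xi$.*

*(b) Under the hypotheses of Theorem 4.2(ii), $\mathrm D(S_1\xi)\le\mathrm e^{-\lambda}\mathrm D(\xi)$ on $\Xi$, with $\lambda=1/(c\Lambda)\le1$.*

*Proof.* By density and continuity, we may assume $x\in\operatorname{dom}\partial F$. We may also assume $D:=\mathrm D(\xi)>0$. Let $D'=\mathrm D(S_1\xi)$ and apply Proposition 5.6.

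(a) Either $\sqrt\delta\ge D/(2c_1)$, or the point provided is at distance at least $D/(2c_1)$ from $\mathcal Z$. In the second case, $\delta\ge\chi(D/(2c_1))\,D/(2c_1^2)$. Since $\delta\le2D(D-D')$, in both cases
$$D-D'\ge\rho_0(D):=\frac{\min\{D,\ \chi(D/(2c_1))\}}{8c_1^2}.$$
The function $\rho_0$ is positive and nondecreasing. Take $\rho(s)=\int_0^s\min\{1,\rho_0(\tau)\}\mathrm e^{-\tau}\mathrm d\tau$, which is at most $\min\{s,\rho_0(s)\}$.

(b) Lemma 5.5(b) gives $D^2\le2c_1^2(8N^2\Lambda c_1+1)\delta\le c\Lambda(D^2-D'^2)$. ∎

### 5.5. Proof of Theorem 4.2

Over a time $T$, the noiseless flow approaches $\mathcal U$ by an amount proportional to $T$ as long as it stays away from $\mathcal U$. The next lemma shows that noise displaces the state only by an amount of order $\sqrt T$. This is why no restriction on the noise intensity is needed.

**Lemma 5.8** (Deviation from the noiseless flow). *Let $0\le s\le t\le s+T$ with $T>0$, and let $\bar\sigma>0$ satisfy $\bar\sigma\ge\|P\|^{1/2}\sigma(t)$. Put $\nu=\bar\sigma\sqrt T$ and $\epsilon=\|\xi(t)-S_{t-s}\xi(s)\|_P$. Then*
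$$\mathbb E[\mathrm e^{\epsilon/\nu}\mid\mathcal F_s]\le2\sqrt{\mathrm e},\qquad\|\epsilon\|_{L^p}\le\nu\sqrt p\quad(p\ge2).$$

*Proof.* Let $Y(\tau)=\|\xi(\tau)-S_{\tau-s}\xi(s)\|^2_P$ on $[s,t]$. Itô's formula, (A1), and (2.2) give $\mathrm dY\le\bar\sigma^2\mathrm d\tau+\mathrm dM$, where $M$ is a continuous local martingale with $\mathrm d\langle M\rangle\le4\bar\sigma^2Y\mathrm d\tau$.

For an integer $k\geq1$, apply Itô's formula to $Y^k$, stop when $Y$ reaches a given level, and let that level grow. Fatou's lemma gives
$$\mathbb E[Y(\tau)^k\mid\mathcal F_s]\le k(2k-1)\bar\sigma^2\int_s^\tau\mathbb E[Y(\tau')^{k-1}\mid\mathcal F_s]\,\mathrm d\tau' .$$
By induction, $\mathbb E[\epsilon^{2k}\mid\mathcal F_s]\le(2k-1)!!\,\nu^{2k}$. The first claim follows from $\mathrm e^z\le2\cosh z$. The second follows from $(2k-1)!!\le k^k$ with $k=\lceil p/2\rceil$. ∎

*Proof of Theorem 4.2.* Fix $t$, let $D_0=\mathrm D(\xi_0)$, and take any $\bar\sigma>\|P\|^{1/2}\sigma(t)$. For an integer $T\ge1$ chosen below, write $t=\tau_0+nT$ with $0\le\tau_0<T$. Set $\tau_{-1}=0$, $\tau_k=\tau_0+kT$, and $r_k=\mathrm D(\xi(\tau_k))$. Let $\epsilon_k$ be the deviation of Lemma 5.8 over $[\tau_{k-1},\tau_k]$, and let $\nu=\bar\sigma\sqrt T$. Then
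$$r_0\le D_0+\epsilon_0,\qquad r_k\le\mathrm D(S_T\xi(\tau_{k-1}))+\epsilon_k\quad(1\le k\le n). \tag{5.11}$$

*(i)* Take $\rho$ from Corollary 5.7(a). Define $s_1=s_1(D_0,t)$ and $s_2=s_2(\bar\sigma)$ by
$$s_1+\tfrac t2\rho(s_1)=D_0,\qquad s_2\,\rho(s_2)=\bar\sigma^2 .$$
These are functions of class $\mathcal{KL}$ and $\mathcal K_\infty$, respectively. Choose
$$s=\max\{s_1,s_2\},\qquad\varrho=\rho(s),\qquad T=\lceil16\bar\sigma^2/\varrho^2\rceil .$$
We have $\varrho\le s$, $\bar\sigma\le s_2$, and $\bar\sigma^2/\varrho\le s_2$. Consequently,
$$\nu\le\tfrac14T\varrho,\qquad\nu\le\bar\sigma+4\bar\sigma^2/\varrho\le5s_2,\qquad T\varrho\le s+16s_2. \tag{5.12}$$

Along the noiseless flow, $\mathrm D$ never increases, and it drops by at least $\varrho$ in each unit of time that starts with $\mathrm D\ge s$. So (5.11) gives
$$r_k\le\max\{r_{k-1}-T\varrho,\ s\}+\epsilon_k,$$
a recursion of the type introduced by Lindley for queues [16]. Iterating it,
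$$r_n\le\max\Big\{D_0-nT\varrho+\sum_{k=0}^n\epsilon_k,\ \max_{1\le j\le n}\Big(s-(n-j)T\varrho+\sum_{k=j}^n\epsilon_k\Big)\Big\}.$$

Let $Z=\max_{0\le j\le n+1}\sum_{k=j}^n(\epsilon_k-2\nu)$, which is nonnegative because the last sum is empty. By (5.12), $\sum_{k=j}^n\epsilon_k\le Z+2\nu+\frac12(n-j)T\varrho$. Using $nT\geq t-T$ and $D_0-\frac t2\varrho\le s_1$, we obtain
$$r_n\le\max\{D_0-\tfrac12nT\varrho,\ s\}+2\nu+Z\le s+\tfrac12T\varrho+2\nu+Z .$$
Bounding the maximum in $Z$ by a sum and conditioning successively, Lemma 5.8 gives
$$\mathbb E\,\mathrm e^{Z/\nu}\le\sum_{l\ge0}(2\mathrm e^{-3/2})^l\le2 .$$
Since $z^p\le(p/\mathrm e)^p\mathrm e^z$ for $z\geq0$, we get $\|Z\|_{L^p}\le p\nu$. By (5.12),
$$\|\mathrm D(\xi(t))\|_{L^p}\le2s_1(D_0,t)+15p\,s_2(\bar\sigma).$$
Letting $\bar\sigma\downarrow\|P\|^{1/2}\sigma(t)$ and using Lemma 5.4 proves (4.3).

*(ii)* Take $\lambda$ from Corollary 5.7(b) and $T=\lceil1/\lambda\rceil$, so that $1\le\lambda T\le2$. By (5.11), $r_k\le\mathrm e^{-\lambda T}r_{k-1}+\epsilon_k$. Minkowski's inequality and Lemma 5.8 give
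$$\|r_n\|_{L^p}\le\mathrm e^{-\lambda nT}D_0+\nu\sqrt p\sum_{l\ge0}\mathrm e^{-l}\le\mathrm e^{2-\lambda t}D_0+3\bar\sigma\sqrt{p/\lambda}.$$
The same passage to the limit proves (4.5).

*(iii)* Let $g\in\partial f(a)$. By (C1), $g=\sum_iq^i$ for some $q\in\partial F(\mathbb 1\otimes a)$. Put $\xi_0=\iota(\mathbb 1\otimes a,\Pi q)$. By (A2), $x_0=\mathbb 1\otimes a$ and $\mathsf M\xi_0-(q,0)=(-\mathsf Jq,0)$, where $\|\mathsf Jq\|\le\|g\|$. Monotonicity and (A1) give $\frac12\frac{\mathrm d}{\mathrm dt}\|S_t\xi_0-\xi_0\|_P^2\le\|g\|\,\|S_t\xi_0-\xi_0\|_P$. Together with (5.1), this yields
$$\mathrm D(S_t\xi_0)\ge\mathrm D(\xi_0)-t\|g\|,\qquad |a|_{X^*}\le|\Phi\xi_0|_{\mathcal Z}\le c\,\mathrm D(\xi_0). \tag{5.13}$$
By hypothesis, there is $T>0$ with $\mathrm D(S_T\xi)\le\frac12\mathrm D(\xi)$ on $\Xi$. So $|a|_{X^*}\le\alpha\|g\|$ for all $g\in\partial f(a)$, where $\alpha=2cT$.

This error bound implies quadratic growth by a known argument (cf. [10]). Given any $a$, let $a'$ minimize $f+\|\cdot-a\|^2/(2\alpha)$. Then $(a-a')/\alpha\in\partial f(a')$, so $|a'|_{X^*}\le\|a-a'\|$ and $|a|_{X^*}\le2\|a-a'\|$. Therefore
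$$f(a)\ge f(a')+\frac{\|a-a'\|^2}\alpha\ge\min f+\frac{|a|^2_{X^*}}{4\alpha}.\qquad∎$$

## 6. Conclusions

On a fixed strongly connected digraph, convex objectives that satisfy (3.1) and have a bounded solution set can be minimized by constant-gain algorithms that are noise-to-state stable in every moment. When all objectives but one have Lipschitz gradients, quadratic growth of the sum decides whether the stability is exponential. We do not know whether one algorithm can combine the constant number of messages of Algorithm A with the absence of tuning of Algorithm B. Switching digraphs and sampled communication are not covered by our proofs.

## Appendix

**Lemma A.1** (Sharpness of Theorem 4.2(i)). *For both algorithms, (a) the boundedness of $X^*$ cannot be omitted, and (b) the factor $p$ in (4.3) cannot be replaced by $o(p)$.*

*Proof.* (a) Let $d=2$, $f(a)=\|a\|-a_1$, and $f_i=f/N$, so that $X^*=\mathbb R_{\ge0}\times\{0\}$. Take $a=(n,1)$ and $\xi_0=\iota(\mathbb 1\otimes a,0)$. Then $\mathrm D(\xi_0)\le c$. The inequalities (5.13) do not use the hypothesis of (iii), and they give $\mathrm D(S_t\xi_0)\ge c^{-1}-t\|\nabla f(a)\|$. Since $\nabla f(a)\to0$ as $n\to\infty$, no $\mathcal{KL}$ bound holds.

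(b) Let $d=1$ and $f_i(a)=\sqrt{1+a^2}$, so that $\mathcal U=\mathcal N$. Let scalar noise of constant intensity $\sigma>0$ act on $x^1$ alone. The vector $\xi^\circ=\iota(\mathbb 1,0)$ satisfies $\mathsf M\xi^\circ=0$. Applying (A1) to $\xi+s\xi^\circ$ for all real $s$ shows that $\langle\xi^\circ,\mathsf M\xi\rangle_P=0$. Hence $Y=\langle\xi^\circ,\xi\rangle_P$ satisfies $|Y|\le c|\xi|_{\mathcal U}$ and
$$\mathrm dY=-\sum_if_i'(x^i)\,\mathrm dt+\sigma\,\mathrm dB,$$
with drift bounded by $N$. For an integer $k\ge1$, Itô's formula gives
$$\mathbb E|Y(T)|^{k+1}\ge(k+1)\int_0^T\Big(\tfrac{k\sigma^2}2\,\mathbb E|Y|^{k-1}-N\,\mathbb E|Y|^k\Big)\mathrm dt .$$
The left side is bounded in $T$ by (4.3). So $M_k=\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E|Y|^k\mathrm dt$ satisfies $M_k\ge\frac{k\sigma^2}{2N}M_{k-1}$, with $M_0=1$. Thus $M_k\ge k!\,(\sigma^2/(2N))^k$, and $\limsup_{t\to\infty}\|\,|\xi(t)|_{\mathcal U}\|_{L^k}\ge k\sigma^2/c$. ∎
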